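\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[How many folds does optimal oscillation require?]{Transport maps of least oscillation on an interval: how many folds are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lesesvre, Pegon and Santambrogio proved that, on the line, the oscillation $\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|$ has a piecewise monotone minimizer among the maps transporting an atomless measure $\mu$ to a measure $\nu$. We determine how far this can be improved when $\mu$ has support $[0,\ell]$ and $\nu$ has compact support. Maps with $k$ monotone pieces lose, in the worst case, exactly the factor $\lceil \ell/((k+1)\delta)\rceil$. For source densities whose supremum is at most $\lambda$ times their infimum, there is a threshold at $\lambda=2$. If $\lambda\le2$, a monotone map is always optimal. If $2<\lambda\le3$, the worst-case number of pieces is $\ell/(2\delta)+O(1)$. For every $\lambda>2$, it is NP-hard to approximate the minimum within a factor less than $2$. For a fixed continuous, strictly monotone density $f$, the worst target at scale $\delta$ requires $(|\{f<\frac12\max f\}|+o(1))/(2\delta)$ pieces.
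\end{abstract}

\subjclass[2020]{Primary 49Q22; Secondary 26A48, 68Q17}
\keywords{Optimal transportation, modulus of continuity, monotone rearrangement, piecewise monotone maps, hardness of approximation}

\maketitle
\tableofcontents

\section{Introduction and motivations}

A transport problem is a rule for choosing one map among the many that satisfy $T_\#\mu=\nu$. On the real line the rule often does not matter, since the nondecreasing map minimizes every convex cost of the displacement. This changes when the criterion measures the regularity of $T$. Lesesvre, Pegon and Santambrogio \cite{LPS} studied the oscillation at a fixed scale,
$$\omega_\delta(T)=\sup_{|x-x'|<\delta}|T(x)-T(x')|.$$
It arises in location-based services, where one wants to disguise a population density while keeping nearby users close to each other.

For compactly supported measures on the line, with $\mu$ atomless, they proved that an optimal map exists and can be chosen piecewise monotone. Let us call the monotone pieces \emph{laps}. On a source of length $\ell$ their construction uses at most $2\lfloor \ell/(2\delta)\rfloor+2$ laps. They also gave an example, adapted from one of J.~Louet, in which a map with two laps is twice as good as the monotone ones. We know of no stronger lower bound. This leaves a wide gap: two or three laps might always suffice, at least for reasonable densities or up to a constant factor. The approximate question matters, because the application in \cite{LPS} only calls for a map of small oscillation.

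We close this gap for atomless sources whose support is an interval $[0,\ell]$. We show that the worst-case loss from using $k$ laps is exactly the factor $\lceil \ell/((k+1)\delta)\rceil$. In particular, for $\delta<\ell$, the best possible bound on the number of laps is $\lceil \ell/\delta\rceil-1$. The bound of \cite{LPS} can therefore be lowered by at most three.

The extremal sources for this result are very uneven, so we next suppose that $\mu$ has a density whose supremum is at most $\lambda$ times its infimum. One might expect the number of laps to grow gradually with $\lambda$. Instead, it jumps. For $\lambda\le2$, one lap suffices for every target and every $\delta$. For $2<\lambda\le3$, the worst case requires $\ell/(2\delta)+O(1)$ laps.

Roughness of the density is not the cause. For a fixed continuous, strictly monotone density $f$, the number of laps required by the worst target at scale $\delta$ is
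$$\frac{|\{f<\frac12\max f\}|+o(1)}{2\delta}\qquad(\delta\to0).$$
Thus the density $f(x)=2x$ on $[0,1]$ can already force about $1/(4\delta)$ laps.

The same threshold governs computation. A monotone map is always within the factor $\lceil\lambda/2\rceil$ of the optimum, while for every $\lambda>2$ it is NP-hard to approximate the optimum within a factor less than $2$. For $2<\lambda\le4$, no polynomial algorithm can therefore improve on the guarantee of the monotone maps, unless $\mathrm{P}=\mathrm{NP}$.

Some ingredients have precedents. For uniform $\mu$, it is classical that monotone rearrangement does not increase the modulus of continuity; see \cite{GR}. Louet and Santambrogio \cite{LS} proved a Sobolev version with a gain depending on the number of preimages, and our argument below the threshold uses the same counting idea. For non-uniform measures, the related question of when half-lines are isoperimetric is treated in \cite{BH}. Rearranging an optimal plan monotonically on suitable intervals is the method of \cite{LPS}. Deleting a small swing between two larger ones is the basic step of rainflow counting; see \cite{Ry}. Finally, Kijima, Otachi, Saitoh and Uno \cite{KOSU} proved that spanning subgraph isomorphism is NP-complete for proper interval graphs. That problem is a discrete analogue of ours with no restriction on the density. What is new in our hardness result is the exact threshold, together with the tight factor just above it.

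Section 2 reduces the problem to finite sequences of monotone branches. Section 3 treats general sources, and Section 4 the threshold and monotone densities. Section 5 proves the hardness result. The examples in these sections depend on $\delta$, so Section 6 adds lower bounds for pairs of measures that stay fixed as $\delta\to0$.

\section{The problem and its reduction to foldings}

Let $\Omega=[0,\ell]$. A \textbf{source} is a finite atomless measure $\mu$ with support $\Omega$. A \textbf{target} is a compactly supported measure $\nu$ on $\R$ of the same mass. We do not normalize this mass. A transport map is a Borel map $T:\Omega\to\R$ with $T_\#\mu=\nu$. Its number of \textbf{laps} is the least number of intervals in a partition of $\Omega$ such that $T$ is monotone on each of them.

\subsection{Plans, crossings and chains}

A plan is a measure on $\Omega\times\R$ with marginals $\mu$ and $\nu$. Its support is compact and is mapped onto $\Omega$ by the first projection $\pi$. Following \cite{LPS}, we set
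$$\omega_\delta(\gamma)=\sup\{|y-y'|:(x,y),(x',y')\in\Supp\gamma,\ |x-x'|<\delta\}.$$
The plan $\gamma_T$ induced by a map is supported in the closure of its graph, so $\omega_\delta(\gamma_T)\le\omega_\delta(T)$.

By \cite[Theorem 1]{LPS}, $\omega_\delta$ attains its minimum over plans. We call this minimum $K=K_\delta(\mu,\nu)$. It is also attained by a map with finitely many laps; this is the main result of \cite{LPS}, and it follows again from Proposition \ref{prop:fold} below. We write
$$N_\delta(\mu,\nu)=\text{the least number of laps of an optimal map}.$$
If $R\ge\diam\Supp\nu$, a monotone map with values in $\Supp\nu$ has oscillation at most $R$. We leave this trivial case aside when proving upper bounds.

\begin{defn}
Let $\gamma$ be a plan with support $\Gamma$, and let $u<v$. To the \textbf{band} $(u,v)$ we attach the compact sets
$$A=\pi(\Gamma\cap\{y\le u\}),\qquad B=\pi(\Gamma\cap\{y\ge v\}).$$
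A \textbf{crossing} of the band is an open interval disjoint from $A\cup B$, with one endpoint in $A$ and the other in $B$.
\end{defn}

\begin{lem}\label{lem:cross}
Suppose that $\omega_\delta(\gamma)\le R$, and let $q\ge1$ be an integer. Two points of $\Gamma$ with $|y-y'|>qR$ satisfy $|x-x'|\ge q\delta$. If $v-u>qR$, there is a crossing between any point of $A$ and any point of $B$. The crossings are disjoint, each has length at least $q\delta$, and their total $\mu$-mass is at most $\nu((u,v))$.
\end{lem}

\begin{proof}
If $|x-x'|<q\delta$, cut the segment into $q$ equal parts and choose a point of $\Gamma$ over each division point. This gives $|y-y'|\le qR$. Hence $A$ and $B$ are at distance at least $q\delta$. In a segment meeting both sets, a closest pair of points of $A$ and $B$ bounds a crossing. Crossings are components of $\Omega\setminus(A\cup B)$, and $\gamma$ sends this set into $(u,v)$.
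\end{proof}

\begin{defn}
An \textbf{$R$-chain of length $n$} is a sequence $(x_0,y_0),\dots,(x_n,y_n)$ with $x_0<\dots<x_n$, whose steps $y_i-y_{i-1}$ alternate in sign and exceed $R$ in absolute value.
\end{defn}

\begin{lem}\label{lem:chain}
If $\omega_\delta(T)\le R$ and the closure of the graph of $T$ contains an $R$-chain of length $n$, then $T$ has at least $n$ laps.
\end{lem}

\begin{proof}
Being a chain is an open condition, so we may take the chain in the graph. Walk from $x_{i-1}$ to $x_i$ by steps shorter than $\delta$. The value of $T$ changes by at most $R$ at each step, so we meet a point $z_i\in(x_{i-1},x_i)$ with $T(z_i)$ strictly between $y_{i-1}$ and $y_i$. Then $T$ is not monotone on $\{z_i,x_i,z_{i+1}\}$. Hence $z_1,\dots,z_n$ belong to different laps.
\end{proof}

\subsection{Foldings}

We now prove a converse: chains are the only obstruction to having few laps.

\begin{defn}
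A \textbf{branch} over $[a,b]\subset\Omega$ is a triple $(\alpha,\sigma,\beta)$, where $\sigma$ is a measure of mass $\mu([a,b])>0$ supported in the segment with endpoints $\alpha\neq\beta$. This segment is the \textbf{range} of the branch, and $|\beta-\alpha|$ is its \textbf{height}. The branch is rising if $\alpha<\beta$, and falling otherwise. Its map is a monotone transport $M$ from $\mu|_{[a,b]}$ to $\sigma$ with $M(a)=\alpha$ and $M(b)=\beta$. The branch is \textbf{$R$-admissible} if $\omega_\delta(M)\le R<|\beta-\alpha|$.

An \textbf{$R$-folding} consists of points $0=x_0<\dots<x_n=\ell$ and $R$-admissible branches $(y_{i-1},\sigma_i,y_i)$ over $[x_{i-1},x_i]$, alternately rising and falling, with $\sum_i\sigma_i=\nu$.
\end{defn}

For a band $(u,v)$ contained in the range of a branch, let $I(u,v)$ be the closed interval separating $\{M\le u\}$ from $\{M\ge v\}$. Its $\mu$-mass is $\sigma((u,v))$. For a rising branch it is the interval $[c,c']$ determined by
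\begin{equation}\label{eq:I}
\mu([a,c])=\sigma([\alpha,u]),\qquad \mu([c',b])=\sigma([v,\beta]).
\end{equation}
Directly from the definitions, $\omega_\delta(M)\le R$ holds if and only if
\begin{equation}\label{eq:crit}
|I(u,v)|\ge\delta\quad\text{for every band in the range with }v-u>R.
\end{equation}

\begin{prop}\label{prop:fold}
\emph{(i)} An $R$-folding with $n$ branches defines a transport map with at most $n$ laps and oscillation at most $R$. Each branch lies over an interval of length at least $\delta$, and at least $2\delta$ if its height exceeds $2R$.

\emph{(ii)} Let $\gamma$ be a plan with $\omega_\delta(\gamma)\le R<\diam\Supp\nu$, and let $n$ be the greatest length of an $R$-chain in its support $\Gamma$. Then there is an $R$-folding with $n$ branches.
\end{prop}

\begin{proof}
(i) The bounds on lengths follow as in Lemma \ref{lem:cross}. Glue the maps of the branches. Two points at distance less than $\delta$ belong to the same branch, or to two branches meeting at some $x_i$. In the second case, both values lie on the same side of $y_i$ and within $R$ of it.

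(ii) We have $1\le n\le\ell/\delta$. Fix $R'>R$ such that some chain of length $n$ in $\Gamma$ has all its steps at least $R'$ in absolute value. Such chains form a compact set, since consecutive abscissae are at least $\delta$ apart. Choose one, $(\xi_i,y_i)_{0\le i\le n}$, that maximizes $\sum|y_i-y_{i-1}|$. Put $x_0=0$, $x_n=\ell$, and $x_i=\xi_i$ otherwise. Let $\Gamma_i$ be the part of $\Gamma$ over $[x_{i-1},x_i]$, and let $\sigma_i$ be the second marginal of $\gamma|_{\Gamma_i}$. Fix $i$ and assume, by symmetry, that $y_{i-1}<y_i$.

First, every $(z,w)\in\Gamma_i$ satisfies $y_{i-1}\le w\le y_i$. Suppose that $w>y_i$. Then $z\neq\xi_{i-1}$. If $z>\xi_{i-1}$, substituting $(z,w)$ for $(\xi_i,y_i)$ increases the sum. If $z<\xi_{i-1}$, then $i=1$, and putting $(z,w)$ in front gives a longer chain. The case $w<y_{i-1}$ is symmetric.

Second, there are no $(z,w),(z',w')\in\Gamma_i$ with $z\le z'$ and $w-w'>R$. Such points would satisfy $z<z'$, $w>y_{i-1}+R$ and $w'<y_i-R$. Since the chain cannot be extended at either end, we would have $\xi_{i-1}<z<z'<\xi_i$. Inserting both points would then give a longer chain.

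Now take a band in $[y_{i-1},y_i]$ with $v-u>R$, and form the sets $A$ and $B$ using $\Gamma_i$. They are nonempty, and $\max A<\min B$ by the second property. Hence $\min B-\max A\ge\delta$. By \eqref{eq:I}, $I(u,v)$ contains $[\max A,\min B]$. So $(y_{i-1},\sigma_i,y_i)$ satisfies \eqref{eq:crit}.
\end{proof}

\section{The exact cost of using few laps}

\begin{thm}\label{thm:k}
Let $k\ge1$, $\delta>0$ and $q=\lceil\ell/((k+1)\delta)\rceil$. For every source and target, some transport map with at most $k$ laps satisfies $\omega_\delta(T)\le qK_\delta(\mu,\nu)$. For all $k$ and $\delta$, the factor $q$ is the best possible. Consequently,
$$\max_{\mu,\nu}N_\delta(\mu,\nu)=\max\{1,\lceil\ell/\delta\rceil-1\}.$$
\end{thm}

\subsection{A preliminary lemma}

Suppose that the source is concentrated on short intervals whose masses have well separated subset sums. Then the target reveals where each interval must go.

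\begin{lem}\label{lem:pin}
Let $P_0,\dots,P_n\subset\Omega$ be disjoint intervals of length less than $\delta$. Suppose that the sums $m(E)=\sum_{i\in E}\mu(P_i)$, for $E\subset\{0,\dots,n\}$, differ pairwise by more than $\eta=\mu(\Omega\setminus\bigcup_iP_i)$. Let $C_1,\dots,C_s\subset\R$ be closed sets at mutual distance at least $D$, and let $U$ be a Borel map with $U(P_i)\subset C_{j(i)}$ for each $i$. If $T_\#\mu=U_\#\mu$ and $\omega_\delta(T)<D$, then $T(P_i)$ meets $C_{j(i)}$ for each $i$.
\end{lem}

\begin{proof}
Fix $j$. Put $\nu=U_\#\mu$, $E=\{i:T(P_i)\cap C_j\neq\emptyset\}$ and $F=\{i:j(i)=j\}$. Then $m(F)\le\nu(C_j)\le m(E)+\eta$. For $i\in E$, the set $T(P_i)$ avoids every other $C_{j'}$. Hence
$$m(E)\le\nu\Big(\R\setminus\bigcup_{j'\neq j}C_{j'}\Big)\le m(F)+\eta.$$
It follows that $E=F$.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
Let $\gamma$ be optimal, and suppose that its support contains a $qK$-chain of length $k+1$. Since $\mu(\{0\})=0$, we can perturb the chain within the support so that its first abscissa is positive. Lemma \ref{lem:cross} then gives $\ell>(k+1)q\delta$, which is false. Proposition \ref{prop:fold} with $R=qK$ provides the required map.

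For sharpness we may assume that $q\ge2$. Since $(k+1)(q-1)\delta<\ell$, there are closed intervals $P_0<\dots<P_{k+1}$ of positive length less than $\delta$, with $0\in P_0$ and $\ell\in P_{k+1}$, separated by gaps longer than $(q-1)\delta$. Choose a source with $\mu(P_i)=2^i$ and with total mass less than $1$ in the gaps.

Let $U=0$ on $P_i$ for even $i$, and $U=q$ for odd $i$. On each gap, let $U$ pass monotonically from one of these values to the other, taking each intermediate integer on an interval of the same length. Then $\omega_\delta(U)=1$, so $K\le1$ for $\nu=U_\#\mu$.

If a transport map has $\omega_\delta(T)<q$, Lemma \ref{lem:pin} shows that it takes the values $0$ and $q$ alternately on $P_0,\dots,P_{k+1}$. By Lemma \ref{lem:chain}, it has at least $k+1$ laps. The last assertion follows because $q=1$ exactly when $k\ge\lceil\ell/\delta\rceil-1$.
\end{proof}

\section{The threshold for monotonicity}

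For $\lambda\ge1$, let $\calS_\lambda$ be the class of sources with a density $f$ such that $m\le f\le\lambda m$ for some $m>0$. The main theorem of the paper is the following.

\begin{thm}\label{thm:main}
\emph{(i)} Let $\mu\in\calS_\lambda$. For every target and every $\delta$, one of the two monotone transport maps has oscillation at most $\lceil\lambda/2\rceil K_\delta(\mu,\nu)$. In particular, $N_\delta(\mu,\nu)=1$ if $\lambda\le2$. The factor is the best possible on $\calS_\lambda$ for each $\delta\le\ell/(\lambda+5)$.

\emph{(ii)} If $2<\lambda\le3$, then for every $\delta>0$,
$$\Big\lfloor\frac{\ell}{2\delta}\Big\rfloor-1\ \le\ \max_{\mu\in\calS_\lambda,\ \nu}N_\delta(\mu,\nu)\ \le\ \frac{\ell}{2\delta}+27.$$

\emph{(iii)} If $\mu$ has a continuous, strictly monotone density $f$ on $\Omega$, then
$$\lim_{\delta\to0}\ \delta\max_\nu N_\delta(\mu,\nu)=\frac12\,\Big|\Big\{f<\frac12\max f\Big\}\Big|.$$
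\end{thm}

\subsection{Monotone maps}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Put $q=\lceil\lambda/2\rceil$, and let $[\alpha,\beta]$ be the convex hull of $\Supp\nu$. We may assume that $\beta-\alpha>qK$. The support of an optimal plan contains points $(p,\alpha)$ and $(p',\beta)$, and by symmetry we may assume that $p<p'$. We check \eqref{eq:crit}, with $R=qK$, for the rising branch $(\alpha,\nu,\beta)$ over $\Omega$.

Take a band in $[\alpha,\beta]$ with $v-u>qK$. If it has at least two crossings, then
$$\lambda m\,|I(u,v)|\ge\nu((u,v))\ge2qm\delta\ge\lambda m\delta.$$
Otherwise it has exactly one crossing, which separates $A$ from $B$. The set $A$ is on the left, because $p\in A$ and $p'\in B$. By \eqref{eq:I}, the interval $I(u,v)$ contains the crossing. In both cases $|I(u,v)|\ge\delta$.

For sharpness, assume that $r=q-1\ge1$, and note that $2r<\lambda$. Cut $\Omega$ into five consecutive intervals of lengths $L,\ r\delta,\ \delta,\ r\delta,\ L$; then $L\ge2\delta$. Give them the densities $\lambda,1,\lambda,1,\lambda$. Let $U=0$ on the middle interval and $U=q$ on the outer ones, and join these values by integer staircases with steps of length $\delta$. Then $K\le1$ for $\nu=U_\#\mu$. Either monotone map vanishes on an end interval of length $\delta$, and reaches $q$ after a further length $2r\delta/\lambda<\delta$. Its oscillation is at least $q$.
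\end{proof}

\begin{rem}
In the example of \cite[Section 4]{LPS}, $\lambda=4$ and the monotone maps have oscillation $4\delta$. The tent map considered there has oscillation $2\delta$, so it is optimal. This was left undecided in \cite{LPS}.
\end{rem}

\subsection{A counter-example above the threshold}

Our example alternates between high and low values, the extreme ones coming first. Each turn is made in the light part of the source, where it uses two intervals of length $\delta$. Ending the last lap at $\ell$ would use only one such interval, but this one is heavier than the two together. We write
$$\phi(x)=\mu([x,x+\delta]),\qquad 0\le x\le\ell-\delta.$$

\begin{prop}\label{prop:spiral}
Let $\mu$ have a strictly increasing density. Suppose that $n\ge1$, $(2n+1)\delta<\ell$ and
$$\mu([(2n-1)\delta,(2n+1)\delta])<\phi(\ell-\delta).$$
Then $N_\delta(\mu,\nu)\ge n$ for some finitely supported target $\nu$.
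\end{prop}

\begin{proof}
The function $\phi$ is continuous and strictly increasing. By compactness, for each $m>0$ there is $\theta(m)>0$ such that
\begin{equation}\label{eq:theta}
x\le x',\quad \phi(x')\le\phi(x)+\theta(m)\quad\Longrightarrow\quad\mu([x,x'])<m.
\end{equation}
Choose $m_0,\dots,m_n>0$ successively, so that $\sum_{j>i}m_j\le\theta(m_i)$ for all $i$ and $\bar m=\sum_im_i$ is small. Define intervals $P_i=[p_i,e_i]$ by
$$p_0=0,\qquad\mu(P_i)=m_i,\qquad p_{i+1}=e_i+2\delta.$$
Let $W_i=(p_i-\delta,p_i)\cup(e_i,e_i+\delta)$, omitting the first interval when $i=0$. As $\bar m\to0$, both $p_i$ and $e_i$ tend to $2i\delta$. We can therefore arrange that $e_n+\delta<\ell$ and
\begin{equation}\label{eq:end}
\mu(W_i)+\bar m<\phi(\ell-\delta)\qquad(0\le i\le n).
\end{equation}
With $h_i=1/(i+2)$, set
$$U=(-1)^i(1+h_i)\ \text{ on }P_i,\qquad U=(-1)^ih_i\ \text{ on }W_i,\qquad U=0\ \text{ elsewhere}.$$
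Then $\omega_\delta(U)=1$. Let $\nu=U_\#\mu$, and let $\gamma$ be any plan with $\omega_\delta(\gamma)\le1$. Put
$$t_i=\max\{x:(x,y)\in\Supp\gamma,\ (-1)^iy\ge1+h_i\}.$$
We will show that $t_0<\dots<t_n$. This gives a $1$-chain of length $n$ in $\Supp\gamma$, and Lemma \ref{lem:chain} then applies to every optimal map.

Let $0\le i<n$. Assume inductively that $t_0<\dots<t_i$, and that $t_j\ge e_j$ for $j<i$. We must prove that $t_i\ge e_i$ and $t_{i+1}>t_i$.

\emph{Step 1: the mass to the left of $t_i$.} For $j<i$, the interval $[t_j,t_{j+1}]$ contains a crossing of the band $(-1-h_n,1+h_n)$. This crossing has length at least $2\delta$ and lies to the right of $e_j$, so its mass is at least $\mu([e_j,p_{j+1}])$. The mass received by the atoms $U(P_0),\dots,U(P_i)$ comes from $[0,t_i]$, and not from these crossings. Hence $\mu([0,t_i])\ge\mu([0,e_i])$, that is, $t_i\ge e_i$.

If $t_{i+1}\le t_i$, the atom $U(P_{i+1})$ can be added to this count, which gives $\mu([e_i,t_i])\ge m_{i+1}$. By \eqref{eq:theta}, it remains to prove that
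\begin{equation}\label{eq:goal}
t_i\le\ell-\delta\quad\text{and}\quad\phi(t_i)\le\phi(e_i)+\theta(m_{i+1}).
\end{equation}

\emph{Step 2: the mass in a narrower band.} Multiply all ordinates by $(-1)^i$, and let $E$ be the set of indices $j\le i$ with the parity of $i$. Then
\begin{align}
\nu((h_{i+1},1+h_i))&\le\sum_{j\in E}\mu(W_j)+\theta(m_{i+1}),\label{eq:b1}\\
\nu((h_{i+1},\infty))&\le\sum_{j\in E}\mu(W_j)+\bar m.\label{eq:b2}
\end{align}
Let $A$ and $B$ be attached to the band $(h_{i+1},1+h_i)$. For $j\le i$, the point $t_j$ lies in $B$ if $j\in E$, and in $A$ otherwise. Moreover, $t_i=\max B$.

Let $j\in E$. If $j<i$, then $[t_j,t_{j+1}]$ contains a crossing, of mass at least $\phi(e_j)$. If $j\ge1$, then $[t_{j-1},t_j]$ contains a crossing. By Lemma \ref{lem:cross} with $q=2$, its endpoint in $B$ is at least $t_{j-1}+2\delta\ge p_j$. Its mass is therefore at least $\phi(p_j-\delta)$. These lower bounds add up to $\sum_{j\in E}\mu(W_j)-\phi(e_i)$. Those with $j<i$ add up to $\sum_{j\in E}\mu(W_j)-\mu(W_i)$, and concern crossings to the left of $t_{i-1}\in A$.

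Suppose that $t_i>\ell-\delta$. Then $(\ell-\delta,\ell]$ avoids $A$. It is therefore sent into $(h_{i+1},\infty)$, and is disjoint from the crossings with $j<i$. Now \eqref{eq:b2} gives $\phi(\ell-\delta)\le\mu(W_i)+\bar m$, contrary to \eqref{eq:end}.

So $t_i\le\ell-\delta$. The interval $(t_i,t_i+\delta)$ avoids $A$, $B$ and all the crossings just counted. Thus \eqref{eq:b1} gives \eqref{eq:goal}.
\end{proof}

\subsection{Removing branches}

For the upper bounds, fix a source with density $f$, a target, and a $K$-folding with the least possible number $n$ of branches. Then $N_\delta(\mu,\nu)\le n$. Let $H_1,\dots,H_n$ be the heights. In this subsection, admissible means $K$-admissible, and all bands satisfy $v-u>K$.

If $f\ge m$ under an admissible branch, then \eqref{eq:crit} shows that the branch gives mass at least $m\delta$ to each band in its range. To verify \eqref{eq:crit} for a new branch $(\alpha,\sigma,\beta)$ over $[a,b]$, we use two tests. Each implies $|I(u,v)|\ge\delta$.
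\begin{itemize}
\item[(T1)] We have $f\le\Lambda$ on $[a,b]$ and $\sigma((u,v))\ge\Lambda\delta$.
\item[(T2)] The branch is rising, and there is an admissible rising branch $(\alpha,\tau,\beta')$ over some $[a,b']$ such that $\tau\le\sigma$, $\tau=\sigma$ on $(-\infty,u]$, and $\beta'-u>K$.
\end{itemize}
The first test is immediate. For the second, the interval $I(u,\min\{v,\beta'\})$ of the old branch has the same left endpoint as $I(u,v)$, and no greater mass. Test (T2) has a mirror version, for branches sharing their right end.

\begin{lem}\label{lem:three}
If $0<m\le f\le3m$ on an interval $J$, then at most $|J|/(2\delta)+27$ branches lie over subintervals of $J$.
\end{lem}

\begin{proof}
We consider only these branches, and renumber them when convenient.

\emph{Step 1: three consecutive heights cannot satisfy $H_1\ge H_2\le H_3$.} Otherwise we may assume that $y_0\le y_2<y_1\le y_3$. Replace the three branches by $(y_0,\sigma_1+\sigma_2+\sigma_3,y_3)$. A band with $u<y_2$ passes (T2) with $\tau=\sigma_1$. A band with $v>y_1$ passes the mirror test with $\tau=\sigma_3$. Any other band lies in all three ranges, so it has mass at least $3m\delta$ and passes (T1). This contradicts minimality.

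The heights therefore form a strictly increasing run followed by a strictly decreasing run.

\emph{Step 2: each run contains at most $27$ heights not exceeding $2K$.} Otherwise, reflecting $\Omega$ if necessary, we find $28$ consecutive branches with strictly decreasing heights, all at most $2K$. Their ranges are nested. Let $c$ be the midpoint of the largest range, and let $[\alpha,\beta]$ be the smallest. All the ranges lie in $[c-K,c+K]$, so $\alpha<c<\beta$.

Each branch gives mass at least $m\delta/2$ to $(\alpha,c]$ or to $[c,\beta)$. Among the $23$ branches numbered $5$ to $27$, twelve do so for the same interval. Reflecting the ordinates if necessary, we may assume that it is $[c,\beta)$. Divide these twelve into two groups $G$ and $G'$ of six.

Leave aside the first of the $28$ branches if it is falling, and the last if it is rising. Number the others from $1$ to $r$. Then $r$ is even, the indices in $G\cup G'$ are at least $4$, and
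$$y_0<y_2<\dots<y_r=\alpha<c<\beta\le y_{r-1}<\dots<y_3<y_1.$$
Set
$$\sigma''=\sum_{i\in G'}\sigma_i|_{(\alpha,\beta)},\qquad\sigma'=\sum_{i=1}^r\sigma_i-\sigma''.$$
Replace the $r$ branches by $(y_0,\sigma',y_1)$ and $(y_1,\sigma'',\alpha)$, dividing $[x_0,x_r]$ according to their masses. We check that both are admissible. Every band in $[y_0,y_1]$ has $u<v-K\le c$. So it contains $[c,\beta)$ whenever $v>\beta$.

A band in the range of the second branch either lies in $(\alpha,\beta)$ or contains $[c,\beta)$. In both cases $\sigma''$ gives it mass at least $3m\delta$, and (T1) applies.

Consider a band in the range of the first branch. If $u<y_2$, it passes (T2) with $\tau=\sigma_1$. If $u\ge y_2$ and $v\le y_3$, it receives mass at least $3m\delta$ from $\sigma_1+\sigma_2+\sigma_3$. If $v>y_3$, it contains $[c,\beta)$ and receives mass at least $3m\delta$ from the group $G$. So (T1) covers the last two cases. This again contradicts minimality.

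By Proposition \ref{prop:fold}(i), at most $54$ of the branches occupy a length less than $2\delta$, and these occupy at least $\delta$ each. The bound follows.
\end{proof}

\begin{lem}\label{lem:mono}
Suppose that $f$ is nondecreasing, and that $f\ge f(\ell)/2$ on $[a,\ell]$. Then all branches except the last two lie over subintervals of $[0,a]$.
\end{lem}

\begin{proof}
We first show that the heights strictly decrease. If not, let $i$ be the least index with $H_i\le H_{i+1}$. We may assume that branch $i+1$ is rising. If $i=1$, replace the first two branches by $(y_1,\sigma_1+\sigma_2,y_2)$. If $i>1$, replace branches $i-1$, $i$ and $i+1$ by $(y_{i-2},\sigma_{i-1}+\sigma_i+\sigma_{i+1},y_{i+1})$.

Let $T$ be the old map, restricted to the interval of the new branch. It attains the bottom of the new range, and it equals the top at $x_{i+1}$. Given a band in this range, let $z=\sup\{T\le u\}$. Since $\omega_\delta(T)\le K$, we have $z+\delta\le x_{i+1}$ and $u<T<v$ on $(z,z+\delta)$. By \eqref{eq:I}, the left endpoint $c$ of $I(u,v)$ is at most $z$. Hence $\mu(I(u,v))\ge\phi(z)\ge\phi(c)$, and so $|I(u,v)|\ge\delta$. The new branch is admissible, contrary to minimality.

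Now suppose that $n\ge2$ and $x_{n-2}\ge a$. We may assume that $y_{n-2}<y_n<y_{n-1}$. Replace the last two branches by $(y_{n-2},\sigma_{n-1}+\sigma_n,y_{n-1})$. A band with $u<y_n$ passes (T2). Any other band lies in both old ranges, so it has mass at least $\delta f(\ell)$ and passes (T1). This is again a contradiction.
\end{proof}

\subsection{The end of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
In (ii), the upper bound is Lemma \ref{lem:three} with $J=\Omega$. For the lower bound, we may assume that $n=\lfloor\ell/(2\delta)\rfloor-1\ge1$. Choose a strictly increasing density with values in $[1,\lambda]$ that is less than $(2+\lambda)/4$ on $[0,\ell-\delta)$ and greater than $(2+\lambda)/2$ on $[\ell-\delta,\ell]$. Since $(2n+1)\delta\le\ell-\delta$, Proposition \ref{prop:spiral} applies.

In (iii), we may assume that $f$ increases. Let $a=|\{f<f(\ell)/2\}|$. The case $a=0$ follows from (i), so let $a>0$. If $0<a'<a$, then $2f(a')<f(\ell-\delta)$ for small $\delta$. Proposition \ref{prop:spiral} applies to the largest $n$ with $(2n+1)\delta\le a'$. Letting $a'\to a$ shows that the lower limit is at least $a/2$.

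For the upper limit, fix $0<\eta<a$. Cut $[\eta,a]$ into $s$ intervals, on each of which $f$ varies by a factor at most $3$. At most $\eta/\delta$ branches lie over $[0,\eta]$, and at most $s$ straddle $\eta$ or an interior cut point. Lemmas \ref{lem:three} and \ref{lem:mono} give, for every target,
$$N_\delta(\mu,\nu)\le\frac{\eta}{\delta}+\frac{a}{2\delta}+28s+2.$$
Multiply by $\delta$, and let $\delta\to0$ and then $\eta\to0$.
\end{proof}

\section{Hardness above the threshold}

\begin{thm}\label{thm:np}
Fix a rational $\lambda>2$ and take $\delta=1$. Consider inputs consisting of an interval $[0,\ell]$, a step density on it with rational breakpoints and values in $\{1,\lambda\}$, and a finitely supported target on $\Z$ with integer masses. It is NP-hard to distinguish $K\le1$ from $K\ge2$, even if all numbers are written in unary.
\end{thm}

For these inputs, the monotone maps and their oscillations can be computed in polynomial time. By Theorem \ref{thm:main}(i), the factor $2$ is therefore exact for $2<\lambda\le4$, unless $\mathrm P=\mathrm{NP}$.

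\begin{proof}
We reduce from the following problem. Given positive integers $a_1,\dots,a_n,s,b$ with $\sum a_i=sb=:S$, can the $a_i$ be divided into $s$ groups, each of sum $b$? This problem contains \textsc{3-Partition}, so it is NP-hard with unary input \cite{GJ}.

\emph{The instance.} For $0\le i\le n$, put
$$v_i=\begin{cases}-2(n-i)&\text{for even }i,\\ 2s+2+2(n-i)&\text{for odd }i,\end{cases}\qquad\kappa_i=(S+1)(n+1+i).$$
For $i\ge1$, let $L_i$ be the set of integers strictly between $v_{i-1}$ and $v_i$. Let $g_i$ be its cardinality, $g=\sum g_i\ge n$, and $Q=5g$. The source is the concatenation of intervals
$$P_0,\ G_1,\ D_1,\ G_1',\ P_1,\ \dots,\ G_n,\ D_n,\ G_n',\ P_n.$$
The \emph{gaps} $G_i$ and $G_i'$ have density $1$ and length $g_i$. The \emph{blocks} $P_i$ and $D_i$ have density $\lambda$, and masses $Q\kappa_i$ and $Qa_i-g_i$. We call $\kappa_i$ and $a_i$ their \emph{weights}.

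The target is the sum of a mass $Q\kappa_i$ at each $v_i$, a mass $Qb$ at each of $2,4,\dots,2s$, and a unit mass at each point of each $L_i$. The total masses agree, and all numbers are polynomially bounded.

\emph{A partition gives $K\le1$.} Suppose that $a_i$ belongs to group $c(i)\in\{1,\dots,s\}$. Let $T=v_i$ on $P_i$. On $G_i\cup D_i\cup G_i'$, let $T$ run monotonically through $L_i$, from the side of $v_{i-1}$ to that of $v_i$. Each value other than $2c(i)$ occupies a unit interval at the beginning of $G_i$ or at the end of $G_i'$. The value $2c(i)$ occupies the rest, which has length greater than $1$ and mass $Qa_i+1$. Then $T_\#\mu=\nu$ and $\omega_1(T)=1$.

\emph{The inequality $K<2$ gives a partition.} Let $\gamma$ be a plan with $\omega_1(\gamma)<2$. Since $\nu$ is supported in $\Z$, we have $\omega_1(\gamma)\le1$. For odd $w$, let $A_w$ and $B_w$ be the sets attached to the band $(w-1,w+1)$. This band has mass $\nu(\{w\})\le n$. Every block is heavier than $n$, so it meets $A_w\cup B_w$. Say that a block is \emph{below} $w$ if it avoids $B_w$, and \emph{above} $w$ if it avoids $A_w$. A block below $w$ is below every larger odd integer, and symmetrically for above. We claim the following.

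\smallskip
\noindent$(*)$ \emph{If the band has at least $\nu(\{w\})-1$ crossings, then every block is below or above $w$, and those below have total weight}
$$W=\sum_{v_i<w}\kappa_i+b\,\#\{1\le j\le s:2j<w\}.$$

Indeed, a block meeting both $A_w$ and $B_w$ would contain a crossing, of mass at least $\lambda$. The crossings would then have total mass at least $\nu(\{w\})-2+\lambda>\nu(\{w\})$, which is impossible. Now let $X$ be the mass of the blocks below $w$, and $W'$ their weight. Put $Y=\nu((-\infty,w))$. Then $X-n\le Y\le X+2g$, $|X-QW'|\le g$ and $|Y-QW|\le g$. Hence $Q|W-W'|\le4g<Q$, which proves $(*)$.

We next show by induction that $P_i$ is below $v_i+1$ for even $i$, and above $v_i-1$ for odd $i$. We treat even $i$; the other case is symmetric. Put $w=v_i+1$. The blocks $P_0,\dots,P_{i-1}$ are alternately below and above $w$. If $A_w$ avoided $P_i,\dots,P_n$, we would have
$$Q\sum_{j\le i,\ j\text{ even}}\kappa_j\ \le\ \mu(A_w)\ \le\ Q\sum_{j<i,\ j\text{ even}}\kappa_j+QS+g,$$
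contrary to $\kappa_i\ge S+1$. So the band has at least $i$ crossings. Also $\nu(\{w\})\le i+1$, because $w\in L_j$ only if $j\le i+1$.

By $(*)$, the blocks below $w$, other than those among $P_0,\dots,P_{i-1}$, have total weight $\kappa_i$. Reducing modulo $S+1$ shows that none of them is a $D_j$. The $\kappa_j$ are distinct, and any two have a sum greater than $\kappa_i$. So $P_i$ is the only such block, and the induction is complete.

Finally, take $w=2j+1$ with $0\le j\le s$. The blocks $P_0,\dots,P_n$ are alternately below and above $w$, so there are at least $n$ crossings. By $(*)$, the blocks $D_i$ below $w$ have total weight $jb$. These families increase with $j$, and their successive differences form the required partition.
\end{proof}

\section{Extensions to fixed pairs of measures}

We now keep both measures fixed as $\delta\to0$. For general sources, the bound of Theorem \ref{thm:k} is still attained asymptotically along a sequence of scales. For continuous monotone densities above the threshold we obtain a slower growth, valid at all small scales.

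\subsection{Generic pairs}

Give the space $\mathcal P(\Omega)$ of probabilities its weak topology, and $C(\Omega)$ its uniform topology. The sources of mass one form a dense $G_\delta$ subset of $\mathcal P(\Omega)$. Generic measures are singular, so the next statement says nothing about densities.

\begin{prop}\label{prop:generic}
For a residual set of pairs $(\mu,U)\in\mathcal P(\Omega)\times C(\Omega)$, the measure $\mu$ is a source and
$$\limsup_{\delta\to0}\ \delta N_\delta(\mu,U_\#\mu)=\ell.$$
\end{prop}

\begin{proof}
The upper bound follows from Theorem \ref{thm:k}. Fix $0<\ve<1$. It suffices to find, arbitrarily near any $(\mu_0,U_0)$, a nonempty open set and a scale $\delta<\ve$ such that $N_\delta(\mu,U_\#\mu)\ge(1-\ve)\ell/\delta$ whenever $(\mu,U)$ lies in this set and $\mu$ is a source.

Take $h>0$ small. Cut $\Omega$ into closed intervals $J_1,\dots,J_s$ such that $U_0$ is within $h$ of some $c_j\in h\Z$ on $J_j$. Then $|c_{j+1}-c_j|\le2h$. Take $\delta$ small. In each $J_j$, mark as many points as possible with spacing $(1+\ve/2)\delta$, staying at least $15\delta$ from the endpoints.

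Let $U_1$ take the values $c_j$ and $c_j+h$ alternately at the marked points of $J_j$. Between two consecutive ones, let it equal $c_j+h/2$ on the middle segment of length $\delta$. Interpolate affinely elsewhere, and extend by constants to the ends of $\Omega$. Then $\|U_1-U_0\|_\infty=O(h)$. The links between different $J_j$ have slope at most $h/(10\delta)$, so $\omega_\delta(U_1)\le h/2+h/10$.

The marked points $p_i$ are $O(\delta)$-dense. They therefore carry a probability $\mu_1$ close to $\mu_0$ whose masses have distinct subset sums. Choose disjoint open intervals $P_i\ni p_i$, shorter than $\delta$, on which $U_1$ is within $h/20$ of $U_1(p_i)$.

Let $\|U-U_1\|_\infty<h/20$, and let $\mu$ be a source close enough to $\mu_1$. The hypotheses of Lemma \ref{lem:pin} then hold for the sets $[c-h/10,c+h/10]$, where $c$ ranges over the values $U_1(p_i)$, with $D=0.8h$. An optimal map $T$ has $\omega_\delta(T)\le\omega_\delta(U)\le0.7h$. So it takes on each $P_i$ a value within $h/10$ of $U_1(p_i)$. By Lemma \ref{lem:chain}, applied in each $J_j$, it has at least
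$$\frac{\ell}{(1+\ve/2)\delta}-32s$$
laps. This exceeds $(1-\ve)\ell/\delta$ for small $\delta$.
\end{proof}

\subsection{Monotone densities and the Lipschitz problem}

The last example also applies to the minimization of the Lipschitz constant, which is mentioned in the introduction of \cite{LPS}.

\begin{prop}\label{prop:lip}
Let $\mu$ have a continuous, strictly increasing density with $2f(0)<f(\ell)$, and let $0<\vartheta<1/2$. There is a target $\nu$ such that $N_\delta(\mu,\nu)\ge\delta^{-\vartheta}$ for all small $\delta$. For this target, the transport map of least Lipschitz constant is unique and has infinitely many laps.
\end{prop}

\begin{proof}
Choose $\ve>0$ with $1/(2+\ve)>\vartheta$. Put
$$b_i=c(i+1)^{-1-\ve},\qquad p_0=0,\qquad p_{i+1}=p_i+b_i+b_{i+1},$$
where $c>0$ is so small that $p_\infty=\lim p_i$ lies in $\Omega$ and $2f(p_\infty)<f(\ell)$. Let $U(p_i)=(-1)^ib_i$, let $U$ be affine between these points, and let $U=0$ on $[p_\infty,\ell]$. This map is $1$-Lipschitz. Take $\nu=U_\#\mu$, so that $K\le\delta$.

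Let $\delta$ be small, with $2f(p_\infty)<f(\ell-2\delta)$. Let $n$ be the largest index with $b_n-b_{n+2}>2\delta$. This inequality also holds for all smaller indices, and $n$ is of order $\delta^{-1/(2+\ve)}$. Let $\gamma$ be a plan with $\omega_\delta(\gamma)\le\delta$ and support $\Gamma$. We show by induction that $\gamma=\gamma_U$ over $[0,p_i+\delta]$ for all $i\le n$.

We need one consequence of Lemma \ref{lem:cross}. If $\Gamma$ contains the graph of $x\mapsto x+k$ over $[z,z+\delta]$, then every $(x,y)\in\Gamma$ satisfies
\begin{equation}\label{eq:cone}
y\le x+k\ \text{ if }x\ge z+\delta,\qquad y\ge x+k\ \text{ if }x\le z.
\end{equation}
To see this, compare $x$ with points of $[z,z+\delta]$ whose distance from $x$ increases to a multiple of $\delta$.

For step $i$, reflect the ordinates if necessary so that $U(p_i)=b_i$. Let $\gamma'$ be the part of $\gamma$ over $[p_{i-1}+\delta,\ell]$, or all of $\gamma$ if $i=0$. By induction and the choice of $n$, its second marginal $\nu'$ satisfies
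$$\nu'([b_i-r,\infty))=\mu(\{x:|x-p_i|\le r\})\qquad(0<r\le2\delta).$$
Fix $0<r\le\delta$. Put $P=\{x\in\Omega:|x-p_i|\le r\}$ and $Z=\pi(\Supp\gamma'\cap\{y\ge b_i-r\})$. Write $P^\delta$ and $Z^\delta$ for their open $\delta$-neighbourhoods in $\Omega$. We have $\min Z\ge\min P$. This is trivial for $i=0$, and otherwise follows from \eqref{eq:cone} with $z=p_{i-1}$. Hence $Z^\delta$ lies under $\gamma'$, which sends it into $[b_i-r-\delta,\infty)$. Since also $\mu(Z)\ge\mu(P)$, we obtain
\begin{equation}\label{eq:Z}
\begin{gathered}
\mu(Z^\delta)\le\mu(P^\delta)\le4\delta f(p_\infty),\\
\mu(Z^\delta\setminus Z)\le\mu(P^\delta\setminus P)\le2\delta f(p_\infty).
\end{gathered}
\end{equation}

Suppose that $\ell\in Z^\delta$. By the first line of \eqref{eq:Z}, the component of $Z^\delta$ containing $\ell$ lies in $[\ell-2\delta,\ell]$. It begins with an interval of length $\delta$ disjoint from $Z$, which contradicts the second line.

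So $Z^\delta\setminus Z$ contains $(\max Z,\max Z+\delta)$. If $i\ge1$, it also contains $(\min Z-\delta,\min Z)$. Since $\phi$ is strictly increasing, \eqref{eq:Z} forces $\max Z\le\max P$. Thus $Z\subset P$. Comparing masses, we see that $\gamma'$-almost everywhere, $y\ge b_i-r$ if and only if $|x-p_i|\le r$.

Letting $r$ vary gives $\gamma=\gamma_U$ over $\{|x-p_i|\le\delta\}$. If $i\ge1$, then \eqref{eq:cone}, with $z=p_{i-1}$ and with $z=p_i-\delta$, gives the same over $[p_{i-1}+\delta,p_i-\delta]$. This completes the induction.

The points $(p_i,U(p_i))$, $i\le n$, form a $\delta$-chain in $\Gamma$, so $N_\delta(\mu,\nu)\ge n$ by Lemma \ref{lem:chain}. A $1$-Lipschitz transport map satisfies $\omega_\delta\le\delta$ for every $\delta$, so it agrees with $U$ on $[0,p_\infty]$. The remaining target mass is at $0$, so it agrees with $U$ everywhere.
\end{proof}

\begin{rem}
Three questions remain open. For $\lambda>3$, we only locate the worst-case number of laps between $\ell/(2\delta)$ and $\ell/\delta$, up to additive constants. For $\lambda>4$, and assuming $\mathrm P\neq\mathrm{NP}$, we only locate the best polynomial-time approximation factor between $2$ and $\lceil\lambda/2\rceil$. Finally, we do not know whether the exponent $1/2$ in Proposition \ref{prop:lip} can be improved.
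\end{rem}

\begin{thebibliography}{9}

\bibitem{BH} S.~G. Bobkov and C.~Houdr\'e, \emph{Some connections between isoperimetric and Sobolev-type inequalities}, Mem. Amer. Math. Soc. \textbf{129} (1997), no.~616.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}, Freeman, 1979.

\bibitem{GR} A.~M. Garsia and E.~Rodemich, \emph{Monotonicity of certain functionals under rearrangement}, Ann. Inst. Fourier \textbf{24} (1974), 67--116.

\bibitem{KOSU} S.~Kijima, Y.~Otachi, T.~Saitoh and T.~Uno, \emph{Subgraph isomorphism in graph classes}, Discrete Math. \textbf{312} (2012), 3164--3173.

\bibitem{LPS} D.~Lesesvre, P.~Pegon and F.~Santambrogio, \emph{Optimal transportation with an oscillation-type cost: the one-dimensional case}, Set-Valued Var. Anal. \textbf{21} (2013), 541--556; arXiv:1210.0761.

\bibitem{LS} J.~Louet and F.~Santambrogio, \emph{A sharp inequality for transport maps in $W^{1,p}(\R)$ via approximation}, Appl. Math. Lett. \textbf{25} (2012), 648--653; arXiv:1109.6783.

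\bibitem{Ry} I.~Rychlik, \emph{A new definition of the rainflow cycle counting method}, Int. J. Fatigue \textbf{9} (1987), 119--121.

\end{thebibliography}

\end{document}
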